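# DETECTING ARBITRARY PATTERNS OF HETEROGENEITY AMONG HIGH-DIMENSIONAL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Homogeneity tests for $K$ covariance matrices of dimension $p$ often combine a Frobenius norm with a maximum norm, in the hope of being powerful whatever the pattern of the differences. We determine how far this aim can be met for populations with sub-Gaussian independent components and bounded covariance matrices. First, consider any pattern that is known up to the order and signs of the variables, and that satisfies a smallness condition in the spectral or Frobenius norm. We give an explicit index that determines the required sample size within a factor of order $\log p$. Second, for such patterns and equal group sizes at least of order $\log^3p$, not knowing the pattern multiplies the sample size by a worst-case factor of exact order $\sqrt K(p/\log^2p)^{1/3}$. Third, for fixed $K$ and group sizes at least $\log p$, a polynomial-time test based on five norms reaches the limit of logarithmic-degree polynomial statistics at every pattern, up to logarithmic factors.

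*Key words and phrases:* Adaptive testing, detection boundary, high-dimensional covariance matrix, homogeneity test, power enhancement.

## 1. Introduction

Whether several populations share a covariance matrix is a basic question of multivariate analysis. In high dimensions, the power of a test depends strongly on how the differences are arranged. Li and Chen (2012) used the Frobenius norm to detect many small differences, and Cai, Liu and Xia (2013) used the maximum norm to detect a few large ones. Following the power-enhancement principle of Fan, Liao and Yao (2015), Zheng et al. (2020) combined the two norms for $K$ populations, so that the user need not know which type of signal is present. This raises two questions. How many observations does a given pattern of differences require? Can one test achieve that number for all patterns?

Optimality results are available for particular classes of patterns. These include dense alternatives (Cai and Ma, 2013; Hansen, Ploberger and Tong, 2026), sparse entries (Cai, Liu and Xia, 2013; Chen, Guo and Qiu, 2019) and sparse spikes (Berthet and Rigollet, 2013). Submatrices in independent noise were studied by Butucea and Ingster (2013) and Oren-Loberman et al. (2026).

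The closest work on general patterns concerns random graphs. Elimelech and Huleihel (2025) studied an arbitrary unweighted subgraph planted in an Erdős–Rényi graph. For fixed edge probabilities, they expressed the statistical and low-degree thresholds through the number of edges, the maximum degree and the maximum subgraph density. For varying edge probabilities, their bounds are not tight in general. Yu, Zadik and Zhang (2024) showed that star counts are optimal among constant-degree polynomials. Covariance differences have arbitrary signs and magnitudes, and we shall see that even the magnitudes of all entries do not determine the sample size.

We work with sub-Gaussian independent components and bounded covariance matrices. Our contributions are as follows.

(i) We find the detection boundary of every pattern satisfying the smallness condition (A2) below, within a factor of order $\log p$. The number of groups and their relative sizes are arbitrary. Condition (A2) is not needed when all group sizes are at least proportional to $p$, as in Zheng et al. (2020). The lower bound rests on a recursion that replaces a pattern by the Gram matrix of its triangular part.

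(ii) We show that no test attains all these boundaries at once. Under (A2), with equal group sizes at least of order $\log^3p$, the smallest possible inflation of the sample size has exact order $\sqrt K(p/\log^2p)^{1/3}$.

(iii) We identify the limit of low-degree polynomial statistics at every pattern, up to logarithmic factors, for fixed $K$ and group sizes at least $\log p$. It is reached by adding a trace term, a diagonal term and a row term to the two usual norms.

Section 2 presents the tests and the theorems, Section 3 gives examples, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2. Testing homogeneity against an arbitrary pattern

### 2.1 The test statistic

For $k=1,\dots,K$, let $x_{k1},\dots,x_{kn_k}$ be independent $p$-dimensional observations with unknown mean $\mu_k$ and covariance matrix $\Sigma_k$. Throughout, $K\ge2$, $p\ge3$ and $n_k\ge4$. The null hypothesis is $H_0:\Sigma_1=\dots=\Sigma_K$.

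We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $P_J$ for the coordinate projection onto $J\subset\{1,\dots,p\}$. An *array* $B=(B_k)$ is a finite list of $p\times p$ matrices, and $b_{ij}$ is the vector of their $(i,j)$ entries. Arrays have the inner product $\langle B,B'\rangle=\sum_k\operatorname{tr}(B_k^TB_k')$ and the norm $\|B\|_F$. A signed permutation $g=(\pi,\varepsilon)$ maps $B$ to the array $B^g$ with entries $\varepsilon_i\varepsilon_jb_{\pi(i)\pi(j)}$.

A *pattern* is an array $\Delta=(\Delta_1,\dots,\Delta_K)$ of symmetric matrices with $\sum_kn_k\Delta_k=0$ and $\|\Delta_k\|\le1/2$. It defines the alternative
$$H_A(\Delta):\quad \Sigma_k=\Sigma+\Delta_k^g\ \ (k=1,\dots,K)\quad\text{for some unknown }\Sigma\text{ and }g.$$
We put $A=(\sqrt{n_k}\Delta_k)_k$.

In group $k$, form $2m_k$ differences $(x_{k,2i}-x_{k,2i-1})/\sqrt2$, where $m_k=\lfloor n_k/4\rfloor$. Let $S_k$ and $S_k'$ be the averages of the outer products of the first and the last $m_k$ differences. Define
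$$Y_k=\sqrt{n_k}\Big(S_k-\frac{\sum_ln_lS_l}{\sum_ln_l}\Big),$$
and define $Y'$ from the $S_k'$ in the same way. Then $Y$ and $Y'$ are independent elements of $\mathcal H=\{B:\sum_k\sqrt{n_k}B_k=0\}$. Their mean is $0$ under $H_0$ and $A^g$ under $H_A(\Delta)$.

Take self-adjoint operators $H_j$ on arrays, with ranges in $\mathcal H$, and numbers $x_j$ with $\sum_je^{-x_j}\le\alpha/4$. Each of our tests rejects when
$$\max_j\big\{\langle Y,H_jY'\rangle-t(H_jY',x_j)\big\}>0,\tag{2.1}$$
where
$$t(B,x)=C_\kappa\big(\sqrt x\,\|B\|_F+x\|B\|_*\big),\qquad \|B\|_*=\max_k\|B_k\|/\sqrt{n_k}.$$
The constant $C_\kappa$ depends only on the number $\kappa$ in (A1) below.

### 2.2 Detection boundary

We impose (A1) throughout, and (A2) where stated.

**(A1)** $x_{ki}=\mu_k+\Gamma_kw_{ki}$ and $\|\Sigma_k\|\le2$. The entries of all the $w_{ki}$ are independent, with mean zero, variance one and sub-Gaussian norm at most a known $\kappa\ge2$.

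**(A2)** Either (a) $\sum_k\|\Delta_k\|^4\le(52\log p)^{-4}$, or (b) $\max_k\|\Delta_k\|_F\le1/2$.

Fix $\alpha\in(0,1/4]$. A test *detects* $\Delta$ if, uniformly under (A1), it has level $\alpha$ and power at least $1-\alpha$ on $H_A(\Delta)$. We call $\Delta$ *detectable* if such a test exists; the test may depend on $\Delta$. The positive constants $c,C$ depend at most on $\alpha$ and $\kappa$, and may change from line to line.

**Proposition 1.** *The test (2.1) has level $\alpha$. Its power at a distribution with $\mathrm EY=\bar A$ is at least $1-\alpha$ if some pair $(H,x)=(H_j,x_j)$ satisfies*
$$\langle\bar A,H\bar A\rangle>C\big\{\sqrt x\,(\|H\bar A\|_F+\|H\|_{HS})+x\,\mathrm E\|HY'\|_*\big\},\tag{2.2}$$
*where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.*

Let $G=\sum_{i,j}a_{ij}a_{ij}^T$, $G^d=\sum_ia_{ii}a_{ii}^T$ and $R_J=\sum_kA_kP_JA_k^T$. Define
$$\tau=\frac1p\sum_k(\operatorname{tr}A_k)^2,\qquad V=\frac{\|G^d\|_F}{\sqrt p},\qquad F=\frac{\|G\|_F}{p},$$
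$$Q=\max_{J\ne\emptyset}\frac{\|R_J\|_F}{\sqrt{p|J|}},\qquad M=\max_{J\ne\emptyset}\frac1{|J|}\sum_{i,j\in J}|a_{ij}|^2.$$
Here $\tau$ and $V$ measure changes in the variances, $F$ is a Frobenius index, and $M$ is a weighted maximum subgraph density. The index $Q$ is large when some rows of the pattern are long or point in similar directions. Note that $F\le\operatorname{tr}(G)/p\le M$.

Let $\mathbb P_0$ be the law of the data when every population is $N(0,I)$. Let $\mathbb P_1$ be the mixture, over a uniform $g$, of the laws with populations $N(0,I+\Delta_k^g)$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. If (A2) holds and*
$$\beta=(\tau+V+F+Q)\,e^{C_0M}\le c,$$
*then $\chi^2(\mathbb P_1,\mathbb P_0)\le C\beta$, and $\Delta$ is not detectable.*

**Theorem 2.** *If $\max\{\tau,\,V,\,F,\,Q/\log p,\,M/\log p\}\ge C$, then a test of the form (2.1) detects $\Delta$.*

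The detection boundary follows.

**Corollary 1.** *Let $\rho=\tau+V+Q+M$.*

*(i) If $\rho\ge C\log p$, then $\Delta$ is detectable.*

*(ii) If (A2) holds and $\rho\le c$, then $\Delta$ is not detectable.*

*(iii) If $\min_kn_k\ge\gamma p$ and $\rho\le c\min(1,\gamma)$, then $\Delta$ is not detectable.*

Part (iii) follows from (ii) because $\|\Delta_k\|_F^2\le pM/n_k$. For fixed group proportions, $\rho$ is proportional to the total sample size. Hence the corollary determines the required sample size within a factor of order $\log p$.

**Remark 1.** The tests of Li and Chen (2012), Cai, Liu and Xia (2013) and Zheng et al. (2020) are invariant under signed permutations. For any invariant test, Theorem 1 bounds the power at the single Gaussian alternative $\Sigma_k=I+\Delta_k$.

### 2.3 Power comparison

We now turn to tests that do not know $\Delta$. To a space $\mathcal W$ of $p\times p$ matrices, associate the orthogonal projection onto $\{B\in\mathcal H:B_k\in\mathcal W\text{ for all }k\}$.

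The *five-norm test* $\phi_0$ is (2.1) with the projections for the following spaces:

- the multiples of $I$, the diagonal matrices and all matrices, each with $x=C$;
- the matrices supported on a given row or on a given entry, each with $x=C\log p$.

This test is computable in polynomial time. Next, put
$$\lambda=(p/\log^2p)^{1/3},\qquad s=\lceil\lambda^2\log p\rceil .$$
The test $\phi_1$ also uses the matrices supported on $J\times J$, for every $J$ with $|J|\le s$, with $x=C|J|\log p$.

**Theorem 3.** *Let the groups have equal sizes, $p\ge C$ and $n\ge C\log^3p$. Let $\mathcal D_n$ be the set of patterns that satisfy (A2) and are detectable with $n$ observations per group.*

*(i) With $n'\ge C\sqrt K\lambda n$ observations per group, $\phi_1$ detects every $\Delta\in\mathcal D_n$.*

*(ii) With $n'\le c\sqrt K\lambda n$ observations per group, every test of level $\alpha$ has power at most $2\alpha$ at some Gaussian distribution in $H_A(\Delta)$, for some $\Delta\in\mathcal D_n$.*

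Thus no choice of norms, weights or screening terms makes knowledge of the pattern unnecessary. The cost is polynomial in $p$, in contrast with the iterated-logarithm cost of adapting to smoothness (Spokoiny, 1996).

The comparison is different for low-degree statistics. Let
$$Q_1=\max_i\|R_{\{i\}}\|_F/\sqrt p,\qquad M_1=\max_{i,j}|a_{ij}|^2,\qquad \rho_0=\tau+V+F+Q_1+M_1 .$$

**Theorem 4.** *(i) If $\min_kn_k\ge\log p$ and $\rho_0\ge C\sqrt K\log p$, then $\phi_0$ detects $\Delta$.*

*(ii) If $D\ge1$ is an integer and $D^2\rho_0\le c$, then every polynomial $f$ of degree at most $2D$ in the data satisfies*
$$(\mathrm E_{\mathbb P_1}f-\mathrm E_{\mathbb P_0}f)^2\le CD^2\rho_0\operatorname{Var}_{\mathbb P_0}f .$$

The polynomial in (ii) may depend on $\Delta$. Such bounds are commonly taken as evidence of computational hardness (Kunisky, Wein and Bandeira, 2019), but they do not prove it.

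## 3. Examples

Let $K=2$, $n_1=n_2=n$ and $\Delta_2=-\Delta_1$. The nonzero entries lie off the diagonal and have absolute value $\sigma$, small enough for (A2).

*Scenario 1.* For one pair of symmetric entries, $M\asymp n\sigma^2$ and $F+Q\asymp n\sigma^2/\sqrt p$. Theorems 1 and 2 give the boundary $n\sigma^2\asymp\log p$.

*Scenario 2.* For a perfect matching, $F\asymp\rho\asymp n\sigma^2$, and the boundary is $n\sigma^2\asymp1$. Together with Scenario 1, this shows that neither threshold for $\rho$ in Corollary 1 can be improved in order.

*Scenario 3.* Consider an $a\times b$ block and its transpose, with disjoint row and column sets and $a\le b$. If all entries are equal, then $\rho\asymp n\sigma^2(a+b\sqrt{a/p})$. If the rows of the block are orthogonal, then $\rho\asymp n\sigma^2(a+b/\sqrt p)$. For $a\asymp\sqrt p$ and $b\asymp p$, the sample sizes differ by a factor $p^{1/4}$, up to logarithms, although the entries have the same absolute values.

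*Scenario 4.* For one full row and column, $Q_1\asymp n\sigma^2\sqrt p$, whereas $F\asymp M_1\asymp n\sigma^2$. The row index exceeds both the Frobenius index and the maximum-entry index by a factor of order $\sqrt p$.

## 4. Concluding remarks

Under (A1) and (A2), one explicit index governs the difficulty of sparse, dense and mixed alternatives. Power enhancement can match the low-degree limit up to logarithmic factors for fixed $K$, but it cannot match the statistical limit at all patterns.

Our boundary is a worst case over the common covariance matrix, and a particular $\Sigma$ may be easier. The thresholds in (2.1) are conservative and use the bounds in (A1). We have not determined where a general pattern lies within the logarithmic window of Corollary 1, or whether (A2) can be removed when $p$ is much larger than the group sizes.

## Supplementary Material

### S1. Preliminary lemmas

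For an array $B$ and a uniform $g$, put $Z(B)=\mathrm E\exp\langle B,B^g\rangle$. This quantity is unchanged by relabeling the variables or transposing all members of $B$. We write $F(B)$ and $Q(B)$ for the indices of Section 2.2 computed from $B$, which need not be symmetric.

**Lemma 1.** *Let $B^{(1)},\dots,B^{(r)}$ be arrays, and let $u_h=\langle B^{(h)},(B^{(h)})^g\rangle$.*

*(a) All mixed moments of the $u_h$ are nonnegative. Hence the expectation of an entire function of the $u_h$ does not decrease when its Taylor coefficients are increased.*

*(b) If the arrays have the same length, then $Z(\sum_hB^{(h)})\le\max_hZ(rB^{(h)})$.*

*(c) For any real $p\times p$ matrix $(y_{ij})$,*
$$\log\mathrm E\exp\sum_iy_{i\pi(i)}\le\frac1p\sum_{i,j}\big(y_{ij}+y_{ij}^2e^{2|y_{ij}|}\big).$$

*Proof.* Let $g'$ be an independent copy of $g$. Replacing each $\langle B,B'^g\rangle$ by $\langle B^{g'},B'^g\rangle$ preserves joint laws. A mixed moment is therefore the squared norm of the expectation of a tensor product of the $(B^{(h)})^g$. This proves (a).

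The same representation and the Cauchy–Schwarz inequality give $\mathrm E\exp\langle B,B'^g\rangle\le\{Z(B)Z(B')\}^{1/2}$. Hölder's inequality over the $r^2$ cross terms then gives (b).

The permanent inequality of Carlen, Lieb and Loss (2006) states that $\mathrm E\prod_iw_{i\pi(i)}\le\prod_i(p^{-1}\sum_jw_{ij}^2)^{1/2}$. With $w_{ij}=e^{y_{ij}}$, it bounds the left side of (c) by $(2p)^{-1}\sum_{i,j}(e^{2y_{ij}}-1)$. Taylor's formula finishes the proof. ∎

We use the standard identity
$$\int\frac{dN(0,I+B)\,dN(0,I+B')}{dN(0,I)}=\det(I-BB')^{-1/2},\tag{S.1}$$
valid for symmetric matrices of norm less than one. We also use
$$(1-u)^{-\nu}\le e^{\nu u+\nu u^2}\le e^{\nu u}\cosh(2\nu u),\qquad |u|\le1/2,\ \nu\ge1.\tag{S.2}$$
The second inequality holds because $\cosh(2\nu u)\ge(1+2u^2)^\nu$.

**Lemma 2.** *Let $u_k=\operatorname{tr}(\Delta_k\Delta_k^g)$. Each Taylor coefficient in $z$ of $\mathrm E\prod_k\det(I-z\Delta_k\Delta_k^g)^{-n_k/2}$ is at most the corresponding coefficient of $\mathrm E\prod_k(1-zu_k)^{-n_k/2}$.*

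*Proof.* The first product equals $\exp[\sum_k\sum_{r\ge1}n_kz^r\operatorname{tr}\{(\Delta_k\Delta_k^g)^r\}/(2r)]$. It is thus a series with nonnegative coefficients in products of traces.

Consider a product of traces of total degree $q_k$ in $\Delta_k\Delta_k^g$, and put $T=\mathrm E\bigotimes_k(\Delta_k^g)^{\otimes q_k}$. Every contracted index joins a copy of $\Delta_k$ to a copy of $\Delta_k^g$. The expectation is therefore $\langle T,T'\rangle$, where $T'$ is obtained from $T$ by permuting its indices. This is at most $\langle T,T\rangle=\mathrm E\prod_ku_k^{q_k}$. Replacing each trace of an $r$th power by $u_k^r$ gives the second series. ∎

### S2. The recursion

Define
$$N(B)=\max_{J,J'\neq\emptyset}\frac{\sum_{i\in J,j\in J'}|b_{ij}|^2}{\sqrt{|J||J'|}},\qquad \varphi(\eta)=\sup\log Z(B).$$
The supremum is over arrays of any length with zero diagonals and $N(B)\le\eta$. The function $\varphi$ is nondecreasing. Also $\varphi(\eta)\le p\eta$, since $\|B\|_F^2\le pN(B)$. Bounding Frobenius norms of positive semidefinite matrices by traces gives $F(B),Q(B)\le N(B)$.

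Call an array *elementary* if its members are strictly lower triangular and supported on a common set $J\times J$ with $|J|\le2p/3+1$. Splitting $\{1,\dots,p\}$ into three nearly equal intervals divides any strictly lower triangular array into six elementary blocks.

**Lemma 3.** *Let $L$ be elementary with $\sum_k\|L_k\|^4\le1/16$. Let $\nu_k\ge1$ and $\tilde L=(\sqrt{\nu_k}L_k)_k$, and suppose that $\sum_j|\tilde l_{ij}|^2\le m$ for every $i$. Put $\theta=Ce^{Cm}$, for a sufficiently large absolute $C$. If $\theta Q(\tilde L)^2\le1$, then*
$$\log\mathrm E\prod_k\det\{I-L_k(L_k^g)^T\}^{-\nu_k}\le\max\big\{C\theta F(\tilde L)^2,\ \varphi(4\theta Q(\tilde L)^2)\big\}.\tag{S.3}$$
*The same bound holds for $\log Z(\tilde L)$, without any condition on spectral norms.*

*Proof.* The last statement follows from (S.3) by taking $\nu_k=\nu$ and $L=\tilde L/\sqrt\nu$, and letting $\nu\to\infty$. Denote the expectation in (S.3) by $\Psi$, and put $X_k=L_k(L_k^g)^T$. Then $\|X_k\|\le\|L_k\|^2\le1/4$.

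*Step 1: revealing one variable at a time.* Let $J_t$ consist of the $t$ smallest elements of $J$. Let $\mathcal F_t$ be generated by $(\pi(i),\varepsilon_i)$, $i\in J_t$. Fix $t$, write $U=J_{t-1}$, and let $v$ be the largest element of $J_t$. For $w\notin U$, define
$$\xi_{kt}(w)=(X_k)_{vw}+(X_k)_{vU}\{I-(X_k)_{UU}\}^{-1}(X_k)_{Uw}.$$
The rows of $X_k$ outside $J$ vanish. Taking successive Schur complements gives
$$\det(I-X_k)=\prod_t(1-\xi_{kt}),\qquad\text{where }\xi_{kt}=\xi_{kt}(v).$$

For $i\in J_t$, triangularity gives
$$(X_k)_{iw}=\varepsilon_w\sum_{j\in U}\varepsilon_j(L_k)_{ij}(L_k)_{\pi(w)\pi(j)}.$$
Hence $\xi_{kt}(w)=\varepsilon_wf_{kt}(\pi(w))$ for an $\mathcal F_{t-1}$-measurable function $f_{kt}$. Given $\mathcal F_{t-1}$, the sign $\varepsilon_v$ is uniform, and $\pi(v)$ is independent of it and uniform on the $p-t+1\ge p/3$ unused labels. The conditional mean of an even function of $(\xi_{kt})_k$ is therefore its average over the vectors $(\xi_{kt}(w))_k$, $w\notin U$.

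*Step 2: bounding the increments.* Put $y_t=\sum_k\nu_k\xi_{kt}$ and $r_t=\sum_k\nu_k\xi_{kt}^2$. The inverse in the definition of $\xi_{kt}$ has norm at most $4/3$. Thus
$$|\xi_{kt}|\le\tfrac43|(L_k)_{v\cdot}|\,|(L_k^g)_{v\cdot}|\le\tfrac13,$$
and the Cauchy–Schwarz inequality gives $|y_t|+r_t\le2m$. Moreover,
$$\Big[\sum_{w\notin U}\{\xi_{kt}(w)-(X_k)_{vw}\}^2\Big]^{1/2}\le\tfrac43\|L_k\|^2\,|(X_k)_{v\cdot}| .$$
Using Step 1, the Cauchy–Schwarz inequality in $k$, the bound on $\sum_k\|L_k\|^4$ and $\nu_k\ge1$, we obtain
$$\mathrm E(y_t^2+r_t\mid\mathcal F_{t-1})\le\frac Cp\Big\{\Big|\sum_k\nu_k(X_k)_{v\cdot}\Big|^2+\sum_k\nu_k^2|(X_k)_{v\cdot}|^2\Big\}.\tag{S.4}$$

Let $\zeta_t=-\sum_k\nu_k\log(1-\xi_{kt})\le y_t+r_t$. Since $y_t$ is odd and $r_t$ is even in $\varepsilon_v$,
$$\mathrm E(e^{2\zeta_t}\mid\mathcal F_{t-1})\le\mathrm E\{\cosh(2y_t)e^{2r_t}\mid\mathcal F_{t-1}\}\le e^{\gamma_t},$$
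where $\gamma_t=Ce^{Cm}\,\mathrm E(y_t^2+r_t\mid\mathcal F_{t-1})$. Therefore $\mathrm E\exp\sum_t(2\zeta_t-\gamma_t)\le1$. By the Cauchy–Schwarz inequality,
$$\Psi=\mathrm E\exp\sum_t\zeta_t\le\Big(\mathrm E\exp\sum_t\gamma_t\Big)^{1/2}.$$

*Step 3: the new array.* Let $B=(p^{-1/2}\tilde L_k^T\tilde L_l)_{k,l}$. Expanding the square gives
$$p^{-1}\Big\|\sum_k\nu_kX_k\Big\|_F^2=\langle B,B^g\rangle .$$
The terms with $k=l$ on the right sum to $p^{-1}\sum_k\nu_k^2\|X_k\|_F^2$. Summing (S.4) over $t$ and applying Lemma 1(a), we get $\Psi\le Z(\sqrt\theta B)$. Write $B=B^d+B^o$ for the diagonal and off-diagonal parts. By Lemma 1(b),
$$\Psi\le\max\{Z(2\sqrt\theta B^d),\,Z(2\sqrt\theta B^o)\}.$$

For any nonempty sets $J',J''$,
$$\sum_{i\in J',j\in J''}|b_{ij}|^2=\frac1p\Big\langle\sum_k\tilde L_kP_{J'}\tilde L_k^T,\ \sum_l\tilde L_lP_{J''}\tilde L_l^T\Big\rangle\le Q(\tilde L)^2\sqrt{|J'||J''|}.\tag{S.5}$$
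Thus $\log Z(2\sqrt\theta B^o)\le\varphi(4\theta Q(\tilde L)^2)$.

Finally, $b_{jj}=p^{-1/2}\sum_i\tilde l_{ij}\tilde l_{ij}^T$ is positive semidefinite as a matrix in $(k,l)$. By (S.5), the numbers $y_{ij}=4\theta\langle b_{ii},b_{jj}\rangle$ lie in $[0,4]$. Their sum is $4\theta pF(\tilde L)^2$. Lemma 1(c) gives $\log Z(2\sqrt\theta B^d)\le C\theta F(\tilde L)^2$. ∎

**Lemma 4.** *For $\eta\le c$, we have $\varphi(\eta)\le C\eta^2$.*

*Proof.* Let $B$ have zero diagonals and $N(B)\le\eta$. Every nonempty $J$ contains an $i$ with $\sum_{j\in J}(|b_{ij}|^2+|b_{ji}|^2)\le2\eta$. Starting from the full set, put such an index last, remove it, and repeat. This is the degeneracy ordering of graph theory. In this order,
$$\sum_{j<i}(|b_{ij}|^2+|b_{ji}|^2)\le2\eta\quad\text{for all }i.$$

The array $B$ is now a sum of twelve arrays, each elementary after a possible transposition. Each elementary array has squared row norms at most $2\eta$, and $F,Q\le N\le\eta$. Lemmas 1(b) and 3 give, for $\eta\le c$,
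$$\varphi(\eta)\le\max\{C_1\eta^2,\ \varphi(C_1\eta^2)\}.$$
If $C_1\eta\le1/2$, the iterates $\eta_0=\eta$, $\eta_{j+1}=C_1\eta_j^2$ decrease to zero. Since $\varphi(\eta_j)\le p\eta_j\to0$, iteration gives $\varphi(\eta)\le C_1\eta^2$. ∎

Consequently, the right side of (S.3) is at most $C\theta\{F(\tilde L)^2+Q(\tilde L)^2\}$ whenever $\theta Q(\tilde L)^2\le c$.

### S3. Proof of Theorem 1

Suppose first that (A2)(a) holds. As in Lemma 4, order the variables so that $\sum_{j<i}|a_{ij}|^2\le M$ for all $i$. Write $\Delta_k=D_k+L_k+L_k^T$, with $D_k$ diagonal and $L_k$ strictly lower triangular. Divide $L$ into elementary blocks $L^{(1)},\dots,L^{(6)}$.

*Step 1: bounds for the blocks.* Dyadic splitting writes $L_k$ as a sum of $\lceil\log_2p\rceil$ matrices, each consisting of rectangular blocks of $\Delta_k$ with disjoint rows and disjoint columns. Hence $\|L_k^{(b)}\|\le\|L_k\|\le2\log p\,\|\Delta_k\|$, and $\sum_k\|13L_k^{(b)}\|^4\le1/16$.

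The matrix $G$ of the array $(\sqrt{n_k}L_k^{(b)})_k$ is dominated in the positive semidefinite order by that of $A$. Its index $F$ is therefore at most $F(A)$.

Macaev's theorem states that triangular truncation is bounded in the Schatten 4-norm, with a constant independent of the dimension (Gohberg and Krein, 1970, Chapter III). Now $\|R_J\|_F$ is the squared Schatten 4-norm of $[A_1P_J,\dots,A_KP_J]$. Order the columns of this matrix by variable and insert zero rows. Replacing $A_k$ by $\sqrt{n_k}L_k$ then becomes a triangular truncation. Passing to a block does not increase $Q$, so the index $Q$ of $(\sqrt{n_k}L_k^{(b)})_k$ is at most $CQ(A)$.

*Step 2: a more informative experiment.* Given $g$, replace each observation in group $k$ by independent centered Gaussian vectors $z_0,(z_1,z_1'),\dots,(z_6,z_6')$. Here $z_0$ has covariance $I+13D_k^g$, while $z_b$ and $z_b'$ have covariance $I$ and cross-covariance $13(L_k^{(b)})^g$.

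The sum of the thirteen vectors, divided by $\sqrt{13}$, has law $N(0,I+\Delta_k^g)$. The same map sends independent standard vectors to $N(0,I)$. Data processing, (S.1) and Hölder's inequality show that $1+\chi^2(\mathbb P_1,\mathbb P_0)$ is at most the largest of
$$\mathrm E\prod_k\det(I-169D_kD_k^g)^{-7n_k/2}$$
and
$$\mathrm E\prod_k\det\big[I-169L_k^{(b)}\{(L_k^{(b)})^g\}^T\big]^{-7n_k},\qquad b=1,\dots,6.$$
For $C_0$ large and $\beta\le c$, Lemmas 3 and 4 apply with $m=CM$. They bound the logarithms of the last six quantities by $Ce^{CM}(F^2+Q^2)$.

*Step 3: the diagonal.* Let $d_{ki}$ be the diagonal entries of $D_k$. The first expectation equals $\mathrm E\exp\sum_iy_{i\pi(i)}$, where
$$y_{ij}=C_2\langle a_{ii},a_{jj}\rangle+r_{ij},\qquad0\le r_{ij}\le C\sum_kn_kd_{ki}^2d_{kj}^2,$$
and $C_2=7\cdot169/2$. We have $|y_{ij}|+r_{ij}\le CM$, and
$$\sum_{i,j}\langle a_{ii},a_{jj}\rangle=p\tau,\qquad\sum_{i,j}\langle a_{ii},a_{jj}\rangle^2=pV^2,\qquad\sum_{i,j}r_{ij}\le CpV^2 .$$
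Lemma 1(c) bounds the logarithm by $C(\tau+V^2e^{CM})$. Altogether,
$$\log\{1+\chi^2(\mathbb P_1,\mathbb P_0)\}\le C\{\tau+(V+F+Q)^2e^{CM}\}\le C\beta.\tag{S.6}$$

*Step 4: the case (A2)(b).* The pattern $2A/\sqrt\nu$, with $\nu$ observations per group, satisfies (A2)(a) for large $\nu$. Its indices are four times those of $A$. Apply (S.6) to it and let $\nu\to\infty$. After enlarging $C_0$ and decreasing $c$, this gives $\log Z(\sqrt2A)\le C\beta$.

Under (A2)(b), the variables of Lemma 2 satisfy $|u_k|\le1/4$. By (S.1), Lemma 2, (S.2) and Lemma 1(a),
$$1+\chi^2\le\mathrm E\prod_k(1-u_k)^{-n_k/2}\le\mathrm E\prod_ke^{n_ku_k/2}\cosh(n_ku_k)\le Z(\sqrt2A).$$

In both cases, a test of level $\alpha$ has power at most $\alpha+\sqrt{\chi^2}/2<1-\alpha$ under $\mathbb P_1$. ∎

### S4. Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* For $B\in\mathcal H$, we have $\langle B,Y\rangle=\sum_k\sqrt{n_k}\langle B_k,S_k\rangle$. This is a quadratic form in independent standardized sub-Gaussian variables. Its matrix is block diagonal, with $m_k$ copies of $\sqrt{n_k}\Gamma_k^TB_k\Gamma_k/m_k$ for each $k$. Since $m_k\ge n_k/7$, its Frobenius and spectral norms are at most $C\|B\|_F$ and $C\|B\|_*$.

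The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the variance formula for quadratic forms give
$$P\{|\langle B,Y-\mathrm EY\rangle|>t(B,x)\}\le2e^{-x},\qquad\operatorname{Var}\langle B,Y\rangle\le C\|B\|_F^2.\tag{S.7}$$
The same holds for $Y'$. Conditioning on $Y'$ and taking a union bound shows that the level is at most $\alpha/2$.

By (S.7), $\operatorname{Var}\langle\bar A,HY'\rangle\le C\|H\bar A\|_F^2$ and $\mathrm E\|HY'\|_F\le\|H\bar A\|_F+C\|H\|_{HS}$. Under (2.2), the Chebyshev and Markov inequalities give $\langle\bar A,HY'\rangle>2t(HY',x)$ with probability at least $1-\alpha/2$. On this event, (S.7) shows that the conditional probability of rejection is at least $1-\alpha/2$. ∎

When $x\le C\min_kn_k$, the last term in (2.2) can be absorbed into the others, because $\|B\|_*\le\|B\|_F/\min_k\sqrt{n_k}$.

*Proof of Theorem 2.* For each index we give a family of operators that is closed under signed permutations. We may then assume that the true $g$ is the identity. In each case, one member $H$ satisfies
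$$\langle A,HA\rangle=h^2,\qquad\|HA\|_F\le h^{3/2},\qquad\|H\|_{HS}\le h\sqrt d .$$
Apart from its last term, (2.2) therefore holds when $h\ge C(x+\sqrt{dx})$.

For $\tau$, $V$ and $F$, a single operator and a constant $x$ suffice, so the last term is absorbed.

- For $\tau$, take $HB=\langle B,B_0\rangle B_0$ with $B_0=(p^{-1}\operatorname{tr}(A_k)I)_k$. Then $(h,d)=(\tau,1)$.
- For $V$, take $(HB)_k=\sum_lG^d_{kl}\operatorname{diag}(B_l)$. Then $(h,d)=(\sqrt pV,p)$.
- For $F$, take $(HB)_k=\sum_lG_{kl}B_l$. Then $(h,d)=(pF,p^2)$.

For $M$ and $Q$, let $J$ attain the maximum. The operators below have at most $(2p)^{|J|}$ images under signed permutations, so we take $x=C|J|\log p$.

For $M$, take $HB=\langle B,B_0\rangle B_0$ with $B_0=(P_JA_kP_J)_k$. Then $(h,d)=(M|J|,1)$, and $\mathrm E\|HY'\|_*\le h+C\sqrt h$ because $\|B_0\|_*\le1/2$. Thus (2.2) holds when $M\ge C\log p$.

For $Q$, take
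$$(HB)_k=\Lambda(B)A_kP_J,\qquad\Lambda(B)=\sum_lB_lP_JA_l .$$
This operator depends only on the matrices $P_JA_lA_kP_J$. It multiplies $[B_1,\dots,B_K]$ on the right by a symmetric matrix with the same nonzero eigenvalues as $R_J$. Also, $\Lambda(A)=R_J$, $\langle A,HA\rangle=\operatorname{tr}R_J^2$ and $\|HA\|_F^2=\operatorname{tr}R_J^3$. Hence $(h,d)=(Q\sqrt{p|J|},p)$.

For unit vectors $u,v$, we have $u^T\Lambda(Y'-A)v=\langle B,Y'-A\rangle$ with $B=(uv^TA_kP_J)_k\in\mathcal H$. This array satisfies $\|B\|_F^2\le h$ and $\|B\|_*\le1/2$. Applying (S.7) on $1/4$-nets of the sphere gives
$$\mathrm E\|HY'\|_*\le\mathrm E\|\Lambda(Y')\|\le h+C(\sqrt{hp}+p).$$
So (2.2) holds when $h\ge C(x+\sqrt{px})$, which follows from $Q\ge C\log p$. ∎

### S5. Proof of Theorem 3

Let $H$ be the projection associated with a space of dimension $d$, and call $\mathcal E=\|H\bar A\|_F^2$ its energy. Since $\|H\|_{HS}^2\le Kd$, condition (2.2) holds if
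$$\mathcal E\ge C(x+\sqrt{Kdx}),\tag{S.8}$$
provided that $x$ is at most a constant times the smallest group size.

*Part (i).* The preceding observation covers the projections of $\phi_0$. For a space supported on $J\times J$, the standard net bound for sub-Gaussian sample covariance matrices gives
$$\mathrm E\|HY'\|_*\le2\,\mathrm E\max_k\|P_JS_k'P_J\|\le C\{1+(|J|+\log K)/n'\}.$$
Here $\log K\le Cn'$ and $\sqrt x\le C\lambda\log p\le Cn'$. Hence (S.8) is sufficient for these spaces too, with $d=|J|^2$.

Let $n'\ge C_3\sqrt K\lambda n$, and suppose that $\phi_1$ does not detect a pattern $\Delta$ satisfying (A2). Then (S.8) fails for every projection. From now on, compute all energies and indices at sample size $n$, and put $\eta=C/C_3$. The failure of (S.8) gives
$$\tau,V,F\le\eta/\lambda,\qquad\|A\|_F^2\le\eta p/\lambda,\qquad\max_i\sum_j|a_{ij}|^2\le\eta\sqrt{p\log p}/\lambda .$$

Because $s\le2\lambda^2\log p$, it also gives $\sum_{i,j\in J}|a_{ij}|^2\le\eta|J|\log p$ for $|J|\le s$. The same bound holds for larger sets, since $p/\lambda\le s\log p$. Thus $M\le\eta\log p$.

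Next,
$$\|R_J\|_F\le\operatorname{tr}R_J\le\frac\eta\lambda\min\{|J|\sqrt{p\log p},\,p\}.$$
Bounding the minimum by the geometric mean yields $Q\le\eta(p\log p)^{1/4}/\lambda$.

Choose $C_3$ so that $C_0\eta\le1/24$. Then $\beta\le Cp^{-1/24}\log p$, which is at most $c$ for large $p$. By Theorem 1, $\Delta\notin\mathcal D_n$.

*Part (ii).* Fix two disjoint sets of $\lfloor p/2\rfloor$ variables. Choose a subset of size $s$ from each, uniformly and independently. For $j\le K/2$, let $B_j$ be supported on the resulting rectangle, with independent uniform entries $\pm\sigma$, where
$$\sigma^2=\frac{C_4\log p}{Kns}.$$
Put $\Delta_{2j-1}=-\Delta_{2j}=B_j+B_j^T$, and put $\Delta_K=0$ if $K$ is odd.

Condition on the event $\max_j\|B_j\|\le\delta$, where $\delta=C\sigma\sqrt{s+\log K}$. This event has probability at least $1-e^{-s}$ (Vershynin, 2018, Theorem 4.4.5). Since $n\ge C\log^3p$, we have
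$$K\delta^4\le C\log^2p/n^2\le(52\log p)^{-4},$$
so (A2) holds. At sample size $n$, we have $M\ge Kns\sigma^2/2=C_4(\log p)/2$. For $C_4$ large, Theorem 2 shows that all these patterns belong to $\mathcal D_n$.

Now take $n'$ observations from each $N(0,I+\Delta_k)$, and mix over this prior. Let $(B_j')$ be an independent copy of the unconditioned construction. By (S.1),
$$1+\chi^2\le(1-e^{-s})^{-2}\,\mathrm E\prod_j\det(I-B_jB_j'^T)^{-2n'}\,1\{\|B_j\|,\|B_j'\|\le\delta\}.$$

Condition on the two rectangles, and suppose that they share $a$ rows and $b$ columns. Each determinant is unchanged when $B_j$ and $B_j'$ are restricted to the common $a\times b$ rectangle. Condition also on $B_j$, and factor the determinant as $\prod_{t\le a}(1-\xi_t)$, as in Lemma 3.

Suppose that the matrix of the first $t-1$ rows of $B_j'$ has norm at most $\delta$. Then $\xi_t$ is a linear form in the signs of row $t$, with coefficient vector of norm at most $\frac43\sigma^2\sqrt b$, and $|\xi_t|\le\frac43\sigma^2s\le\frac13$. By (S.2) and Hoeffding's lemma, the conditional mean of $(1-\xi_t)^{-2n'}$ is at most $\exp(Cn'^2\sigma^4b)$. Iterating over $t$ and multiplying over $j$ gives
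$$1+\chi^2\le(1-e^{-s})^{-2}\,\mathrm Ee^{\vartheta ab},\qquad\vartheta=CKn'^2\sigma^4 .$$

If $n'\le c_1\sqrt K\lambda n$, then $\vartheta\le Cc_1^2(\log p)/s$. The variables $a$ and $b$ are independent and hypergeometric, with mean $\mu=s^2/\lfloor p/2\rfloor$. Hence $\mathrm Ee^{\vartheta ab}\le\mathrm Ee^{\vartheta a^2}$ and $P(a\ge j)\le(e\mu/j)^j$.

On $[e^3\mu,s]$, the function $j^{-1}\log\{j/(e\mu)\}$ is decreasing, and for large $p$ it is at least $(\log p)/(4s)$. This exceeds $2\vartheta$ when $c_1$ is small. Therefore
$$\mathrm Ee^{\vartheta a^2}\le\exp(e^6\vartheta\mu^2)+\sum_{j>e^3\mu}e^{-j}.$$
Since $s^3\asymp p^2/\log p$, we have $\vartheta\mu^2\le Cc_1^2$, and $\mu\to\infty$ with $p$. Thus $\chi^2\le\alpha^2$ for small $c_1$ and large $p$. The average power of any test of level $\alpha$ is then at most $2\alpha$. ∎

### S6. Proof of Theorem 4

*Part (i).* The five types of projection in $\phi_0$ have largest energies at least $\tau$, $\sqrt pV$, $pF$, $\sqrt pQ_1$ and $M_1$. Their dimensions $d$ are $1$, $p$, $p^2$, $p$ and $1$, respectively. If $\rho_0\ge C\sqrt K\log p$, one of them satisfies (S.8).

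*Part (ii).* Expand $d\mathbb P_1/d\mathbb P_0$ in Hermite polynomials. For $x\sim N(0,I+B)$, we have $\mathrm E\exp(u^Tx-|u|^2/2)=\exp(u^TBu/2)$. Hence the odd components vanish, and the component of degree $2q$ is homogeneous of degree $q$ in $\Delta$.

By (S.1), the squared norm of this component is the coefficient of $z^q$ in the first series of Lemma 2. The coefficient of $z^j$ in $(1-z)^{-n_k/2}$ is at most $n_k^j$. By Lemmas 2 and 1(a), the squared norm is therefore at most $\mathrm E\langle A,A^g\rangle^q$.

Assume $\rho_0>0$, and write $\langle A,A^g\rangle=U_d+U_o$ for the diagonal and off-diagonal sums. Lemma 1(c), with $y_{ij}=\pm\langle a_{ii},a_{jj}\rangle/\rho_0$, gives $\mathrm Ee^{\pm U_d/\rho_0}\le C$. Hence $\|U_d\|_{L^{2q}}\le Cq\rho_0$.

For $U_o$ we use a count in the spirit of Giné, Latała and Zinn (2000). Given $\pi$, Bonami's inequality for quadratic polynomials in independent signs (O'Donnell, 2014, Theorem 9.21) gives
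$$\mathrm EU_o^{2q}\le(2q)^{2q}\,\mathrm E(2W)^q,\qquad W=\sum_{i\ne j}\langle a_{ij},a_{\pi(i)\pi(j)}\rangle^2 .$$

Call an event $\{\pi(i)=i'\}$ a cell. Any $v$ distinct cells occur together with probability at most $(e/p)^v$. The variable $W$ is a weighted sum of indicators of ordered pairs of distinct cells. The total weight is at most $p^2F^2$. The weight with one cell fixed in a given position is at most $pQ_1^2$. Each single weight is at most $M_1^2$.

Expand $W^q$ and sum over one factor at a time, according to whether it brings two, one or no new cells. This gives
$$\mathrm EW^q\le(e^2F^2+4eqQ_1^2+4q^2M_1^2)^q .$$
Consequently, $\mathrm E\langle A,A^g\rangle^q\le(Cq^2\rho_0)^q$.

When $D^2\rho_0\le c$, the sum of these bounds over $1\le q\le D$ is at most $CD^2\rho_0$. The Cauchy–Schwarz inequality in $L^2(\mathbb P_0)$ completes the proof. ∎

## References

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Stat. 41*, pp. 1780–1815.

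Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli 19*, pp. 2652–2688.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Am. Stat. Assoc. 108*, pp. 265–277.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli 19*, pp. 2359–2388.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal. 13*, pp. 1–18.

Chen, S. X., Guo, B. and Qiu, Y. (2019). Multi-level thresholding test for high dimensional covariance matrices. arXiv:1910.13074.

Elimelech, D. and Huleihel, W. (2025). Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica 83*, pp. 1497–1541.

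Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser.

Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Stat. 40*, pp. 908–940.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Oren-Loberman, M., Jerbi, D., Bendory, T. and Huleihel, W. (2026). Inhomogeneous submatrix detection. arXiv:2603.09602.

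Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab. 18*, no. 82.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Stat. 24*, pp. 2477–2498.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yu, X., Zadik, I. and Zhang, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. arXiv:2403.17766.

Zheng, S., Lin, R., Guo, J. and Yin, G. (2020). Testing homogeneity of high-dimensional covariance matrices. *Stat. Sin. 30*. doi:10.5705/ss.202017.0275.
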